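# Rényi Entropies of Random Composition Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random composition tree is obtained by cutting a text of $n$ units into $k$ random chunks and repeating the cut inside every chunk. Sivan et al. found that its Shannon entropy is linear in $n$, with a correction that changes from $-\log n$ to an oscillating power law when $k$ reaches 14. We ask what becomes of this transition for the Rényi entropy of order $q$, and answer for the resplitting variant of the model. First, for every $k$ and every real $q\ne1$ at which the entropy is finite, the correction is $-\log n+O(1)$. Second, for $q\neq1$ close to 1, the bounded remainder converges if and only if $k\le13$. For $k\ge14$ it follows the power law until its amplitude is of order $1/|q-1|$, and then oscillates at that amplitude forever. Third, complex zeros of the underlying power sums approach $q=1$ exactly when $k\ge14$, and for $k\ge27$ the Rényi entropy rate has a power-law singularity there.

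## 1 Introduction: Beyond the Shannon Entropy of Random Trees

Random composition trees describe the recursive division of a text into coherent chunks [1, 2]. A chunk of size $n\ge2$ is divided into $k\geq2$ ordered, possibly empty, chunks. The division is uniform among the $B_n=\binom{n+k-1}{k-1}$ possibilities, and chunks of size 0 or 1 are leaves. A child as large as its parent is a leaf in the *original model*, and is divided again in the *resplitting model*. We work with the resplitting model unless we say otherwise.

Sivan, Zhong, Can, Katkov and Tsodyks [1] calculated the Shannon entropy rate of these trees and examined the subextensive part of the entropy. It behaves like $-\log n$ for $k\le13$. At $k=14$ two characteristic roots cross the imaginary axis and produce a power law with log-periodic oscillations. They call this a Hopf bifurcation.

In a nonlinear system, the oscillation born in a Hopf bifurcation often saturates at a finite amplitude. The Shannon entropy obeys a linear recursion, so it cannot show this. It is, however, one member of the family of Rényi entropies [3],

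$$H_q(n)=\frac{\log Z_n(q)}{1-q},\qquad Z_n(q)=\sum_T P(T)^q, \tag{1}$$

where the sum runs over trees of size $n$, and the Shannon entropy $H_1(n)$ is the limit $q\to1$. For example, $Z_n(2)$ is the probability that two independent chunkings of a text coincide. The power sums $Z_n$ obey a nonlinear recursion. Does the power law survive for $q\ne1$, and does anything still happen at $k=14$?

To answer, we write

$$H_q(n)=h_q n-\log n+c_q+R_q(n),\qquad c_q=\frac{1}{(k-1)(1-q)}\log\frac{\Gamma(kq)}{\Gamma(q)^k\,\Gamma(k)^q}, \tag{2}$$

where $h_q=\lim H_q(n)/n$ and $c_1$ is defined by continuity. We obtain four results.

First, whenever $q\ne1$ and the entropy is finite, the rate $h_q$ exists and the remainder $R_q(n)$ is bounded, for every $k$. The power law thus belongs to the Shannon entropy alone. Second, for $k\le13$ and $q$ near 1, the remainder tends to zero and $h_q$ is analytic. Third, for $k\ge14$ and $q$ near 1, the remainder oscillates with an amplitude of order $\min(n^\sigma,|q-1|^{-1})$, where $\sigma$ is the exponent of the Shannon power law. Fourth, we estimate how fast the complex zeros of the power sums approach $q=1$ for $k\ge14$, and find the singular exponent of $h_q$ for $k\ge27$.

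## 2 Recursion Equation for the Power Sums

Throughout, $t=1-q$. The letters $c,C$ denote positive constants that may depend on $k$ and on fixed auxiliary parameters, but not on $n$ or on $q$ in the stated range. We write $f\asymp g$ for $cg\le f\le Cg$.

Conditioning on the first split gives $Z_0=Z_1=1$ and

$$Z_n=B_n^{-q}\sum_{m_1+\dots+m_k=n}Z_{m_1}\cdots Z_{m_k},\qquad n\ge2. \tag{3}$$

Exactly $k$ splits reproduce the parent. Summing over their repetitions gives a geometric series with ratio $kB_n^{-q}$. Hence, for $n\geq2$, the sum $Z_n$ is finite precisely when $q>q_0=\log k/\log B_2$, and it is holomorphic for $\operatorname{Re}q>q_0$. Note that $q_0<1$.

Near $q=1$ we normalize the power sums by writing

$$Z_n=b_n e^{n\psi}(1+u_n),\qquad b_n=e^{tc_q}\frac{\Gamma(n+q)}{n!},\qquad \log b_n=t\big(c_q-\log n+O(1/n)\big). \tag{4}$$

For any number $\psi$, Eq. (3) and the condition $Z_0=1$ become

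$$1+u_0=\frac1{b_0},\qquad 1+u_n=\sum_{\vec m}\pi_n(\vec m)\prod_{i=1}^k(1+u_{m_i})\quad(n\ge2), \tag{5}$$

with $\pi_n(\vec m)=b_{m_1}\cdots b_{m_k}/(B_n^qb_n)$. Conversely, any solution of (5) with $u_1\ne-1$ yields $Z_n$ through (4), once $\psi$ is chosen so that $b_1e^\psi(1+u_1)=1$.

At $q=1$ the weights $\pi_n$ are the uniform splitting probabilities. For complex $q$ near 1, Vandermonde's identity and Stirling's formula give

$$\theta_n=\sum_{\vec m}\pi_n(\vec m)=\frac{\Gamma(n+kq)}{\Gamma(n+q)}\left(\frac{n!}{\Gamma(n+k)}\right)^q=1+O(1/n). \tag{6}$$

This is the reason for the choice of $c_q$. Since $|b_m|\asymp(m+1)^{\operatorname{Re}q-1}$, we also have

$$\sum_{\vec m}|\pi_n(\vec m)|\,(m_1+1)^\gamma\le Cn^\gamma \tag{7}$$

for each fixed $\gamma>-1$ and all $q$ close enough to 1.

Linearizing (5) at $q=1$, $u=0$ gives the operator $(Lg)_n=k\sum_{m=0}^np_n(m)g_m$, where $p_n(m)$ is the distribution of the size of one child. Its characteristic equation is

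$$\chi(\mu)=\prod_{j=1}^{k-1}(j+\mu)=k!\,. \tag{8}$$

One root is $\mu=1$. Let $\sigma<1$ be the largest real part of the other roots, with $\sigma=-\infty$ for $k=2$. Then $\sigma<0$ for $k\le13$. For $k\ge14$ we have $\sigma>0$, attained by a root $\lambda=\sigma+i\omega$ with $\omega>0$ and by its conjugate (Appendix A). The same equation governs $k$-ary search trees, where it is known that $\sigma<1/2$ for $k\le26$ and $\sigma>1/2$ for $k\ge27$ [4–6].

We need one linear estimate, derived in Appendix B. Put $\|g\|_\gamma=\sup_n|g_n|/(n+1)^\gamma$ and let $\max(\sigma,-1)<\gamma<1$. If $g_n-(Lg)_n=f_n$ for $n\ge2$, then there is a slope $\beta$ such that

$$\|g-\beta n\|_\gamma\le C\big(|g_0|+\|f\|_\gamma\big),\qquad |\beta-g_1|\le C\Big(|g_0|+\sum_{m\ge2}\frac{|f_m|}{m^2}\Big). \tag{9}$$

## 3 The Subextensive Term Is Logarithmic

For search trees, power sums of integer order are the probabilities that several independent trees coincide. Chern, Fernández-Camacho, Hwang and Martínez [7] studied these through series solutions of nonlinear differential equations. We need bounds for all real orders, uniform as $q$ passes through 1.

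**Result 1.** *Let $k\ge2$ and $q>q_0$. There is a real number $\psi(q)$ such that $a_n=Z_n(q)e^{-n\psi(q)}$ satisfies*

$$a_n\asymp n^{q-1},\qquad |a_{n+1}-a_n|\le Cn^{q-2}\qquad(n\ge1), \tag{10}$$

*uniformly for $q$ in compact subsets of $(q_0,\infty)$. In particular, for $q\ne1$ we have $h_q=\psi(q)/(1-q)$ and $H_q(n)=h_qn-\log n+O(1)$.*

*In the original model, (10) holds for each fixed $0<q<1$, whereas $Z_n(q)\sim kB_n^{-q}$ for $q>1$.*

The proof is in Appendix C. Its starting point is that the partial sums of $a_n$ are trapped at the scale $n^q$. If they are much larger at one size, the recursion makes them grow exponentially. If they are much smaller, it makes $a_n$ decay exponentially. A comparison argument in the complex plane then converts this into bounds on individual terms.

In the original model, the $k$ trees that stop at the root dominate every power sum with $q>1$. Its Rényi entropy rate therefore drops to zero immediately above $q=1$, for every $k$. This is why we examine the neighborhood of $q=1$ in the resplitting model.

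For real $q\ne1$ near 1, set $F_n=Z_n/(b_ne^{n\psi(q)})$. Result 1 and Eq. (4) give

$$c\le F_n\le C,\qquad |F_{n+1}-F_n|\le \frac Cn,\qquad R_q(n)=\frac{\log F_n}{t}+O(1/n). \tag{11}$$

## 4 Small Branching Factors

**Result 2.** *Let $2\le k\le13$ and $\max(\sigma,-1)<\gamma<0$. There is a complex disc around $q=1$ on which no $Z_n$ vanishes, $h_q$ is holomorphic, and, uniformly,*

$$H_q(n)=h_qn-\log n+c_q+O(n^\gamma).$$

To prove this, regard the difference of the two sides of (5) as a function of $(q,u)$, with both $u$ and the difference measured in the norm $\|\cdot\|_\gamma$. By (6) and (7) this function is locally bounded. Each of its coordinates is holomorphic, so the function is holomorphic. It vanishes at $(1,0)$, where its derivative in $u$ is

$$g\mapsto\big(g_0,\ (g_n-(Lg)_n)_{n\ge2}\big).$$

Given the image, $g$ is determined up to a multiple of the sequence $n$. By (9), exactly one choice has finite norm, so the derivative is an isomorphism.

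The implicit function theorem now gives a holomorphic solution of (5) with $\|u\|_\gamma=O(|t|)$. The corresponding $\psi=-\log(b_1(1+u_1))$ is holomorphic and vanishes at $q=1$. Taking the logarithm of (4) and dividing by $t$ proves the result.

For binary trees, for example, we obtain $H_1(n)=h_1n-\log n-2+o(1)$. This agrees with the exact solution in [1].

## 5 The Power Law Saturates

For $k\ge14$ we introduce the crossover size $n_*=|q-1|^{-1/\sigma}$.

**Result 3.** *Let $k\ge14$.*

*(a) There is a complex constant $A\ne0$ such that*

$$R_1(n)=2\operatorname{Re}(An^\lambda)+o(n^\sigma). \tag{12}$$

*(b) There are constants $t_0,n_0,\kappa>0$ with the following property. For real $q$ with $|q-1|\le t_0$ and for $n\ge n_0$, put $\mathcal A=\min(n^\sigma,|q-1|^{-1})$. Then*

$$|R_q(n)|\le C\mathcal A,\qquad \max_{n\le m\le\kappa n}R_q(m)\ge c\mathcal A,\qquad \min_{n\le m\le\kappa n}R_q(m)\le-c\mathcal A.$$

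*(c) Every sequence of real $q\ne1$ tending to 1 has a subsequence along which $(1-q)R_q(\lceil n_*e^\tau\rceil)$ converges, locally uniformly in $\tau$, to a function $G(\tau)$. For each such $G$ there is a nonconstant periodic function $\Phi$ such that $G(s+\cdot)$ approaches the set of translates of $\Phi$, locally uniformly, as $s\to\infty$.*

The form of (12) follows from the roots identified in [1]. The additional point, proved in Appendix B, is that the amplitude does not vanish for any $k\geq14$.

Below the crossover, the Rényi remainder follows the Shannon remainder. Fix $\gamma$ with $\sigma<\gamma<\min(2\sigma,1)$. In Appendix D we show that

$$F_n=1+t\eta_n+O\Big(\big((n+1)/n_*\big)^\gamma\Big),\qquad \eta_n=R_1(n)+O(1/n), \tag{13}$$

where $\eta_n$ does not depend on $q$.

Beyond the crossover, perturbation theory fails. We then randomize the root size, as in the Poissonization of [1], but with negative binomial weights. For $z=e^\tau/(1+e^\tau)$ and $1\le j\le k$, define

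$$x_j(\tau)=(1-z)^j\sum_{n\ge0}\binom{n+j-1}{j-1}F_nz^n. \tag{14}$$

Each $x_j$ is an average of $F_n$ over sizes of order $e^\tau$, so $c\le x_j\le C$. These averages satisfy

$$\dot x_j=j(x_{j+1}-x_j)\quad(1\le j\le k-1),\qquad x_k=x_1^k+O(|t|), \tag{15}$$

uniformly in $\tau$. The first relation follows by differentiating (14). For the second, Cauchy's estimate applied to (7) shows that $\pi_n$ is within $O(|t|)$ of the uniform distribution in $\ell^1$. By (5),

$$F_n=B_n^{-1}\sum_{\vec m}\prod_iF_{m_i}+O(|t|).$$

This also holds for $n=0,1$, because $F_0=1+O(|t|)$. Multiplying by $(1-z)^kB_nz^n$ and summing gives the claim.

Without the error term, (15) is a closed feedback loop of $k-1$ variables. Its only positive equilibrium is $\mathbf1=(1,\dots,1)$, and the eigenvalues there are the roots of (8). After a change of variables it is the Emden–Fowler equation $y^{(k-1)}=y^k$. That equation also arises for the limit laws of search trees [8], and log-periodic solutions of equations of this type were constructed by Kozlov [9] and Astashova [10].

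What we need is control of the particular trajectory selected by the trees, for all time and in the presence of the error term. We obtain it in Appendix E from the theory of Mallet-Paret and Smith [11]. By (13), the trajectory leaves $\mathbf1$ with two cyclic sign changes in $x-\mathbf1$. This number cannot increase under the loop, and every direction leading back to $\mathbf1$ has at least four. Result 1 prevents the trajectory from escaping, so it must keep oscillating.

## 6 Singular Behavior at the Shannon Order

The sum $Z_n(q)$ is a partition function, with $q$ as inverse temperature and the information content $-\log P(T)$ as energy. Since the work of Yang and Lee [12], complex zeros that approach the real axis have served as a sign of a phase transition. Let $d_n$ be the distance from $q=1$ to the nearest zero of $Z_2\cdots Z_n$ in the half-plane $\operatorname{Re}q>q_0$. For $k\le13$, Result 2 shows that $d_n$ is bounded away from zero.

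**Result 4.** *For $k\ge14$ and all large $n$,*

$$cn^{-\sigma}\le d_n\le Cn^{-\sigma}\log n. \tag{16}$$

*As $q\to1$ through real values, $|h_q-h_1|=O(|q-1|)$ for $k\le26$, whereas*

$$|h_q-h_1|\asymp|q-1|^{1/\sigma-1}\qquad\text{for }k\ge27. \tag{17}$$

The exponent in (17) lies in $(0,1)$, so the rate is continuous at $q=1$ with infinite slope. Appendix D gives the lower bound in (16) and the upper bounds on $|h_q-h_1|$ for $k\geq14$. We prove the other two bounds here.

For the lower bound in (17), Jensen's inequality gives $\log Z_n\ge tH_1(n)$. Together with $F_n\le C$, this yields

$$nt(h_q-h_1)\ge tR_1(n)-C.$$

By (12), we can choose $n\asymp n_*$ so that the right-hand side exceeds 1. Hence $t(h_q-h_1)\ge c|t|^{1/\sigma}$.

For the upper bound in (16), let $r=\min(d_n,(1-q_0)/2)$. For $m\le n$, the function $\log Z_m$ is holomorphic in $|t|<r$ and vanishes at $t=0$. Its real part is at most $\log Z_m(\operatorname{Re}q)\le Cn$. By the Borel–Carathéodory inequality, $|\log Z_m|\le Cn$ for $|t|\le r/2$. Consider

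$$f(t)=\log Z_{2m}-2\log Z_m-t\log m.$$

Since $2^\lambda\ne2$, Eq. (12) lets us choose $m\in[cn,n/2]$ with $|f'(0)|\ge cn^\sigma$.

On the real diameter of the disc $|t|\le r/2$, Result 1 gives $|f|\le C$. In either half-disc, the harmonic measure of the semicircle seen from $t$ is $O(|t|/r)$. Subharmonicity of $\log|f|$ therefore gives $|f(t)|\le Cn^{C|t|/r}$, which is bounded for $|t|\le r/\log n$. Cauchy's estimate yields $cn^\sigma\le C(\log n)/r$, as required.

## 7 Discussion

The power-law correction to the entropy of random composition trees occurs at a single Rényi order. At every other order where the entropy of the resplitting model is finite, the correction is $-\log n$ up to a bounded term. The threshold at $k=14$ nevertheless persists for $q$ near 1. It separates a remainder that converges from one that oscillates indefinitely. The Shannon power law is the initial growth of this oscillation, and in the scaling limit the oscillation approaches a periodic orbit.

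Earlier transitions for $k$-ary search trees concern moments and limit laws. The information content is asymptotically normal for $k\le26$ [5]. The convergence rate to normality of the number of nodes changes after $k=19$ [13], and its covariance with the path length changes at $k=14$ [6]. For composition trees, Results 2 and 4 describe the whole moment generating function of the information content. It has a zero-free disc independent of $n$ exactly when $k\le13$, a range that includes the branching factors fitted to texts in [2].

Two questions remain open. We proved periodicity only in the limit $q\to1$, while for fixed $q$ near 1 we proved sustained oscillation. We also do not know whether the real function $h_q$ fails to be analytic at $q=1$ for $14\le k\le26$, as the zeros suggest. Simulations near the threshold will be of little help, since $\sigma\approx0.04$ at $k=14$ makes the crossover size about $|q-1|^{-25}$.

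# Appendices

## A The Characteristic Roots

The facts in this appendix are classical [4, 5]. We derive them in the form we use.

Since $|\chi|\le(k-1)!$ on $[-k,0]$, the real roots of (8) are $1$ and, for odd $k$, also $-k-1$. Both are simple.

On the upper half-plane, $\Lambda(z)=\sum_{j=1}^{k-1}\log(j+z)$ has $\operatorname{Im}\Lambda'<0$, so it is injective. Every root there is therefore simple and has an *index* $\ell\ge1$, defined by $\operatorname{Im}\Lambda=2\pi\ell$. Distinct roots have distinct indices. Moreover, $|\chi(x+iy)|$ increases strictly with $|y|$, so two roots with the same real part are equal or conjugate.

In the quadrant $x,y\ge0$, the set $|\chi|=k!$ is an arc from $1$ to a point $iy_k$. Along it $x$ decreases, while $y$ and $\operatorname{Im}\Lambda$ increase. If $\operatorname{Im}\Lambda(iy_k)<2\pi$, then $\sigma<0$. If $\operatorname{Im}\Lambda(iy_k)>2\pi$, then $\sigma>0$ and $\lambda$ has index 1.

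To decide between the two cases, we test the point $z=11i/4$. There $|\chi/k!|^2$ exceeds 1 for $k=2,3$ and decreases with $k$ for $k\ge4$. Its values at $k=13,14$ are approximately $1.06$ and $0.96$. The value of $\operatorname{Im}\Lambda$ increases with $k$, and at $k=13,14$ it is approximately $6.18$ and $6.39$. Thus the first case holds for $k\le13$ and the second for $k\ge14$.

## B The Linear Recursion

### B.1 Exact Solution

We derive an analogue of the exact transfer theorem of [5]. Let $(\vartheta g)_n=n(g_n-g_{n-1})$. The distribution $p_n$ is a binomial distribution mixed with the density $(k-1)(1-p)^{k-2}$ [1]. For each integer $r\ge0$, the sequence $\binom nr$ is therefore an eigenvector of $L$ with eigenvalue $k!/\chi(r)$. It is also an eigenvector of $\vartheta$ with eigenvalue $r$. Both operators are triangular, so $L=k!/\chi(\vartheta)$.

On sequences that vanish at $n=0,1$, partial fractions give

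$$(I-L)^{-1}=I+\sum_\mu r_\mu(\vartheta-\mu)^{-1},\qquad r_\mu=k!/\chi'(\mu),$$

where $\mu$ runs over the roots of (8). Each $\vartheta-\mu$ is inverted by a first-order recurrence. Hence, if $g_0=g_1=0$ and $g-Lg=f$ for $n\ge2$,

$$g_n=f_n+\sum_\mu r_\mu\frac{n!}{\Gamma(n+1-\mu)}\sum_{m=2}^n\frac{\Gamma(m-\mu)}{m!}f_m. \tag{18}$$

Each term with $\mu\ne1$ is $O(\|f\|_\gamma n^\gamma)$, because $\operatorname{Re}\mu<\gamma$. Up to an error of the same order, the term with $\mu=1$ equals $r_1n\sum_{m\ge2}f_m/(m(m-1))$.

For general initial values, subtract $g_1n+g_0\mathbb I_{n=0}$ from $g$. This adds $kp_n(0)g_0=O(|g_0|/n)$ to $f_n$, and (9) follows.

### B.2 The Amplitude Does Not Vanish

Let $k\ge14$. The Shannon entropy is given by (18) with $f_n=\log B_n$. For roots with positive real part, extending the inner sum to infinity costs $O(\log n)$. The other roots contribute $O(\log^2n)$. This proves (12), with

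$$A=r_\lambda\sum_{m\ge2}\frac{\Gamma(m-\lambda)}{m!}\log B_m.$$

To evaluate the sum, we use the identities

$$\log B_m=\int_1^k\!\!\int_0^1\frac{1-z^m}{1-z}\,z^{y-1}\,dz\,dy,$$

$$\sum_{m\ge2}\frac{\Gamma(m-\lambda)}{m!}(1-z^m)=\Gamma(1-\lambda)\left[\frac{(1-z)^\lambda}{\lambda}-(1-z)\right].$$

The second is the binomial series. Since $\sigma>0$, the sum and the integrals may be interchanged, which gives

$$A=r_\lambda\Gamma(1-\lambda)\int_1^k\left(\frac{W(y)}{\lambda^2}-1\right)\frac{dy}{y},\qquad W(y)=\frac{\Gamma(1+\lambda)\Gamma(y+1)}{\Gamma(y+\lambda)}.$$

We have $|\lambda|>1$, since otherwise $|\chi(\lambda)|<k!$. It is therefore enough to show that $|W|\le1$ on $[1,k]$, as the integrand then has negative real part.

Clearly $W(1)=1$, and $W(k)=1$ by (8). Put $\varepsilon=1-\sigma$ and $X_0=\omega^2/\varepsilon$. The series for the digamma function gives

$$\frac{d}{dy}\log|W|=\sum_{j\ge0}d(y+j+\sigma),\qquad d(X)=\varepsilon(X-X_0)\,b(X),\qquad b(X)=\frac1{(X^2+\omega^2)(X+\varepsilon)}.$$

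Let

$$\beta(X)=-\frac{b'(X)}{b(X)}=\frac{2X}{X^2+\omega^2}+\frac1{X+\varepsilon}.$$

For $X>1$ we have $XX_0>\omega^2$, and so $\beta(X_0)-\beta(X)$ has the sign of $X-X_0$. It follows that

$$d'+\beta(X_0)\,d=\varepsilon b+\big(\beta(X_0)-\beta\big)d>0.$$

Summing over $j$ shows that $e^{\beta(X_0)y}\frac{d}{dy}\log|W|$ is strictly increasing. Thus $|W|$ has no interior maximum on $[1,k]$, and $A\ne0$.

## C Bounds on the Power Sums

We prove Result 1 for both models together. Put $\alpha=(k-1)q$. For $n\ge2$ we can write

$$Z_n=e_n+\frac1{w_n}\sum_{\vec m}{}'\,Z_{m_1}\cdots Z_{m_k}, \tag{19}$$

where the primed sum runs over compositions with at least two nonzero parts. In the resplitting model $w_n=B_n^q-k$ and $e_n=0$. In the original model $w_n=B_n^q$ and $e_n=k/w_n$. In both cases $w_n\asymp n^\alpha$. For the resplitting model, all constants below are uniform on compact subsets of $(q_0,\infty)$.

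### C.1 Partial Sums

For $r>0$, let $M_r(x)=\sum_{1\le n\le x}Z_nr^n$. Let $\phi(y)=(1+y)^k-1-ky$, and let $\rho$ be the radius of convergence of $\sum Z_nr^n$. Summing (19) gives, for $n>N\ge1$,

$$M_r(kN)\ge cN^{-\alpha}M_r(N)^k,$$

$$M_r(n)\le M_r(N)+\sum_{m>N}e_mr^m+CN^{-\alpha}\phi\big(M_r(n-1)\big).$$

The first inequality says that $s_N=c'M_r(N)/N^q$ satisfies $s_{kN}\ge s_N^k$, for a suitable constant $c'$. If some $s_N$ exceeds 1, then $M_r(k^jN)$ grows exponentially in $k^jN$, and so $r>\rho$. Taking $N=1$ shows that $\rho\le C$. Taking $r=\rho$ gives $M_\rho(N)\le CN^q$.

For $\varepsilon_0\le1$ we have $N^{-\alpha}\phi(2\varepsilon_0N^q)\le C\varepsilon_0^2N^q$. For a small constant $\varepsilon_0$, induction in the second inequality therefore gives

$$M_r(N)+\sum_{m>N}e_mr^m\le\varepsilon_0N^q\quad\Longrightarrow\quad M_r(\infty)\le2\varepsilon_0N^q. \tag{20}$$

With $N=1$ and small $r$, this shows that $\rho\ge c$.

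In the original model with $q>1$, we have $Z_n\le1$ and $\sum e_m<\infty$. Thus (20) applies with $r=1$ and large $N$, and $\sum Z_n<\infty$. The primed sums in (19) are then summable over $n$ and tend to zero. This gives $Z_n\sim kB_n^{-q}$ and settles that case.

In the original model with $q<1$, we have $Z_n\ge1$, so the bound $M_\rho(N)\le CN^q$ forces $\rho<1$.

In the remaining cases, take $r=\rho e^{1/N}$. The series diverges there, so the hypothesis of (20) fails. Its first term is at most $eM_\rho(N)$, and its second tends to zero as $N\to\infty$. Together with $M_\rho(1)=\rho$, this shows that $a_n=Z_n\rho^n$ satisfies

$$\sum_{1\le n\le x}a_n\asymp x^q,\qquad \sum_{\beta x<n\le x}a_n\ge cx^q\qquad(x\ge1). \tag{21}$$

The second bound follows from the first for a small constant $\beta>0$. We set $\psi(q)=-\log\rho$.

### C.2 An Integral Equation

Let $Y(z)=\sum_{n\ge1}a_nz^n$ and $y(s)=Y(e^{-s})$. By (21), $y(s)\asymp s^{-q}$ for $0<s\le2\pi$, and $y(s)\le Ce^{-s}$ for $s\ge1$.

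For $p>0$, the product $B_n^{-p}=\prod_{j=1}^{k-1}(j/(n+j))^p$ is the Laplace transform at $n$ of a convolution $K_p$ of $k-1$ gamma densities. The ratio of $K_p(v)$ to $\Gamma(k)^pv^{(k-1)p-1}/\Gamma((k-1)p)$ lies between $e^{-(k-1)v}$ and 1.

Take $K=K_q$ in the original model and $K=\sum_{j\ge1}k^{j-1}K_{jq}$ in the resplitting model. Then $1/w_n=\int_0^\infty K(v)e^{-nv}dv$ for $n\ge2$, and $K(v)\asymp v^{\alpha-1}$ on bounded intervals. Eq. (19) becomes

$$Y(z)=E(z)+\int_0^\infty K(v)\,\phi\big(Y(ze^{-v})\big)\,dv,\qquad E(z)=\rho z+\sum_{n\ge2}e_n\rho^nz^n. \tag{22}$$

The function $E$ is holomorphic in a disc of radius greater than 1. Let $Y_j$ be the iterates of the right-hand side of (22), starting from $Y_0=0$. They are holomorphic in the same disc. Their $n$th coefficients lie in $[0,a_n]$ and equal $a_n$ when $n\le j$.

### C.3 Upper Bounds

We first show that there is a constant $\delta>0$ such that

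$$|Y_j(e^{-s+i\xi})|\le(1-\delta)\,y(s)\qquad(0<\xi\le\pi,\ \ \xi\le s\le2\xi). \tag{23}$$

We start from the identity

$$y(s)^2-|Y(e^{-s+i\xi})|^2=\sum_{m,m'}a_ma_{m'}e^{-s(m+m')}\big(1-\cos\xi(m-m')\big).$$

For small $\xi$, keep the terms with $m\le\beta/(2\xi)$ and $\beta/\xi<m'\le1/\xi$, and use (21). For other $\xi$, keep $m=1$, $m'=2$. In both cases the sum is at least $c\xi^{-2q}$, which proves (23) for $Y$. To pass to $Y_j$, with $\delta$ halved, average the two bounds $|Y_j(z)|\le Y_j(|z|)$ and $|Y_j(z)|\le|Y(z)|+Y(|z|)-Y_j(|z|)$.

Next we show, by induction on $j$, that for a small constant $\varepsilon$,

$$|Y_j(e^{-s+i\xi})|\le y(s+\varepsilon\xi)\qquad(0<\xi\le\pi,\ \ -\varepsilon\xi<s<\xi). \tag{24}$$

We compare the two expressions

$$|Y_{j+1}(e^{-s+i\xi})|\le E(e^{-s})+\int_s^\infty K(u-s)\,\phi\big(|Y_j(e^{-u+i\xi})|\big)\,du,$$

$$y(s+\varepsilon\xi)=E(e^{-s-\varepsilon\xi})+\int_s^\infty K(u-s)\,\phi\big(y(u+\varepsilon\xi)\big)\,du.$$

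The terms involving $E$ differ by at most $C\varepsilon$. On $u<\xi$, the first integrand is at most the second, by the induction hypothesis. For the range $u>\xi$, put

$$J=\int_\xi^\infty K(u-s)\,\phi(y(u))\,du.$$

The bounds on $K$ and $y$ give $J\le C\xi^{-q}$, and the interval $[\xi,2\xi]$ alone contributes at least $c\xi^{-q}$. By (23), the first integral over $u>\xi$ is therefore at most $J-c\xi^{-q}$.

Since $y$ is log-convex, for $u\geq\xi$ we have

$$-\frac{y'(u)}{y(u)}\le\frac2\xi\log\frac{y(\xi/2)}{y(\xi)}\le\frac C\xi.$$

The second integral over $u>\xi$ is thus at least $(1-C\varepsilon)J$. For small $\varepsilon$, the gain $c\xi^{-q}$ exceeds both losses, which proves (24).

For $s\ge|\xi|$ we use $|Y_j(e^{-s+i\xi})|\le y(s)$ instead. Together with complex conjugation, these bounds give $|Y_j(z)|\le C|1-z|^{-q}$ whenever $z=e^{-s+i\xi}$ with $|\xi|\le\pi$ and $s>-\varepsilon|\xi|/2$. This region, with the origin added, contains a fixed domain

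$$\{|z|<1+\varepsilon',\ z\ne1,\ |\arg(z-1)|>\pi/2-\varepsilon'\}.$$

The transfer theorem of [14] states that a holomorphic function bounded by $|1-z|^{-p}$ on such a domain has coefficients $O(n^{p-1})$. The constant depends only on the domain and on a bound for the real exponent $|p|$. Applying it to $Y_j$ and $(1-z)Y_j$, and letting $j\to\infty$, gives both upper bounds in (10).

### C.4 Lower Bound

Bounded values of $n$ are covered by $\rho\ge c$, so let $n$ be large. By (21), there is $m\in(\beta n,n]$ with $a_m\ge cn^{q-1}$. By the bound on increments, the same holds, with a smaller constant, throughout $[m-\delta n,m]$ for a small constant $\delta$.

Now let $m<j\le\min(n,\,m+\beta\delta n/k)$. In the recursion for $a_j$, keep only the terms with $m_2,\dots,m_k\in(\beta\delta n/k,\delta n/k]$. For these terms $m_1\in[m-\delta n,m]$, and (21) gives

$$a_j\ge cn^{-\alpha}\,n^{q-1}\,n^{(k-1)q}=cn^{q-1}.$$

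The interval on which the lower bound holds has advanced by a fixed fraction of $n$. It reaches $n$ after a bounded number of repetitions. This completes the proof of Result 1.

## D Expansion Below the Crossover

Let $k\ge14$ and $\sigma<\gamma<\min(2\sigma,1)$. We write the recursion in (5) as

$$u_n=(Lu)_n+t\dot\theta_n+Q_n(t,u),$$

where $\dot\theta_n=\partial_t\theta_n$ at $t=0$. By (7), the right-hand side is holomorphic and uniformly bounded on a fixed ball in $(t,u_0,\dots,u_n)$ with the maximum norm. Suppose that $|t|$, $|u_m|$ and $|u_m'|$ are at most a small number $U$ for all $m\le n$. Cauchy's estimates then give

$$|Q_n(t,u)|\le CU^2,\qquad |Q_n(t,u)-Q_n(t,u')|\le CU\max_{m\le n}|u_m-u_m'|. \tag{25}$$

Let $\eta_n$ be the $t$-derivative of $Z_ne^{-th_1n}/b_n$ at $t=0$. Then $\eta=L\eta+\dot\theta$ for $n\ge2$, and $\eta_n=R_1(n)+O(1/n)=O(n^\sigma)$.

Fix $N\ge2$ and a complex $t$ with $\varepsilon=|t|N^\sigma\le\delta$, where $\delta$ is a small constant. We look for a solution of (5) on $0\le n\le N$ of the form

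$$u_n=t\Big(\eta_n-\frac nN\eta_N\Big)+v_n,\qquad v_N=0.$$

The remaining conditions on $v$ are $v_0=1/b_0-1-t\eta_0=O(|t|^2)$ and $v-Lv=Q(t,u)$ for $2\le n\le N$.

We use the norm $\|v\|=N^\gamma\max_{n\le N}|v_n|/(n+1)^\gamma$. For a prescribed right-hand side $f$, the linear boundary problem has a unique solution. Extend $f$ by zero and apply (9). The condition $v_N=0$ bounds the slope, and we obtain

$$\|v\|+N|\beta|\le C\big(N^\gamma|v_0|+\|f\|\big).$$

On the ball $\|v\|\le\varepsilon$ we have $|u_n|\le C|t|(n+1)^\sigma$. Since $\gamma<2\sigma$, Eq. (25) shows that $\|Q\|\le C\varepsilon^2$ and that $Q$ has Lipschitz constant at most $C\varepsilon$. For small $\delta$, the contraction principle gives a solution with $\|v\|\le C\varepsilon^2$. Consequently,

$$Z_n=b_ne^{n\psi_N}(1+u_n)\ne0\quad(n\le N),\qquad \psi_N=-\log\big(b_1(1+u_1)\big).$$

This proves the lower bound in (16).

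Now let $t\ne0$ be real and small, and take $N=\lfloor(\delta/|t|)^{1/\sigma}\rfloor\asymp n_*$. The solution is then real. Result 1 at $n=N$ gives $|\psi(q)-\psi_N|\le C/N$. Since $F_n=e^{n(\psi_N-\psi(q))}(1+u_n)$, Eq. (13) follows for $n\le N$. For $n>N$ it follows from the boundedness of $F_n$ and from $\gamma>\sigma$.

Finally, $b_1(1+t\eta_1)=e^{-th_1}+O(t^2)$, and the second estimate in (9) bounds $v_1$. This gives

$$|\psi(q)-th_1|\le C\Big(t^2+\frac1N+|v_1|\Big)\le C\Big(\frac1N+t^2\sum_{m=1}^N m^{2\sigma-2}\Big).$$

The right-hand side is $O(t^2)$ if $\sigma<1/2$ and $O(|t|^{1/\sigma})$ if $\sigma>1/2$. Dividing by $|t|$ gives the upper bounds on $|h_q-h_1|$ in Result 4.

## E Persistence of the Oscillations

We complete the proof of Result 3. By *the loop* we mean the system (15) without its error term, on the positive orthant of $\mathbb R^{k-1}$. We write $y=x-\mathbf1$. The trajectories (14) stay in a fixed compact part of the orthant. As $t\to0$, any sequence of their time translates therefore has a subsequence converging locally uniformly to a solution of the loop.

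### E.1 Counting Sign Changes

Call a vector *regular* if each of its zero coordinates has two cyclic neighbors of strictly opposite signs. Regular vectors form an open set, on which the number $\nu$ of cyclic sign changes is locally constant. We use two results of Mallet-Paret and Smith [11].

* A nonzero solution of $\dot y_j=j(y_{j+1}-y_j)$, $1\le j\le k-1$, with $y_k=a(\tau)y_1$ and $a$ smooth and positive, is regular except at isolated times. The number $\nu$ does not increase along its regular times.
* If a forward orbit of the loop has compact closure in the orthant, and its limit set contains no equilibrium, then that limit set is a nonconstant periodic orbit.

For solutions of the loop, $y$ satisfies the linear system with $a=1+x_1+\dots+x_1^{k-1}$. The linearization at $\mathbf1$ has $a=k$.

Let $\mathcal K^\circ$ be the open cone of regular vectors with $\nu\le2$, and let $\mathcal K$ be its closure. A nonzero solution that starts in $\mathcal K$ lies in $\mathcal K^\circ$ at every later regular time. To see this, approximate its initial value from $\mathcal K^\circ$, keep the same function $a$, and apply the first result. In particular, the solution stays in $\mathcal K$.

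The eigenvector of the linearization for a root $\mu$ satisfies $\zeta_{j+1}=(1+\mu/j)\zeta_j$. For a root of index $\ell$, the arguments of its coordinates advance around the cycle in steps from $(0,\pi)$ that total $2\pi\ell$. Hence $\operatorname{Re}(e^{i\varphi}\zeta)$ is regular with $\nu=2\ell$, for every $\varphi$. The roots $1$ and $-k-1$ give $\nu=0$ and $\nu=k-1$.

By Appendix A, every nonzero solution of the linearization is eventually dominated by one real root or one conjugate pair. For a solution in $\mathcal K$, that root must be $1$ or $\lambda$. Such a solution is unbounded.

It follows that there is $r>0$ such that every forward solution of the loop with $y(0)\in\mathcal K\setminus\{0\}$, defined for all $\tau\geq0$, has $|y|>r$ at arbitrarily large times. Otherwise there would be nonzero solutions in $\mathcal K$ with $\sup_{\tau\ge0}|y|$ tending to zero. Start each at a time when $|y|$ is at least half its supremum, and divide by that supremum. A subsequence converges to a nonzero bounded solution of the linearization in $\mathcal K$, a contradiction.

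### E.2 The Trajectory Never Settles

Call a time *good* for the trajectory (14) if $y\in\mathcal K$ and $|y|\ge r$. We first find one good time.

As $\tau\to\infty$, the random size in (14), divided by $e^\tau$, converges to a gamma variable of shape $j$, with convergence of moments. Take $e^{\tau_0}=\varepsilon n_*$. By (12) and (13), as $t\to0$,

$$y(\tau_0)=2|A|\,\varepsilon^\sigma\operatorname{Re}(e^{i\varphi}\zeta)+O(\varepsilon^\gamma)+o(1),\qquad \zeta_j=\frac{\Gamma(j+\lambda)}{\Gamma(j)},$$

for some phase $\varphi$ depending on $t$ and $\varepsilon$. Here $\zeta$ is an eigenvector for $\lambda$, so the vectors $\operatorname{Re}(e^{i\varphi}\zeta)$ form a compact subset of $\mathcal K^\circ$. Fix a small $\varepsilon$, and decrease $r$ if necessary. Since $A\ne0$ and $\gamma>\sigma$, the time $\tau_0$ is good for all small $t$.

Next, there is a constant $\tau_1$ such that, for all small $t$, every good time $\tau$ is followed by another in $[\tau+1,\tau+\tau_1]$. If not, take counterexamples with $t\to0$ and $\tau_1\to\infty$. Their translates have a limit that solves the loop and starts with $y\in\mathcal K\setminus\{0\}$. At some time greater than 1, the limit has $y\in\mathcal K^\circ$ and $|y|>r$. Both conditions are open, so they also hold for the approximating trajectories, a contradiction. Thus good times occur with bounded gaps from $\tau_0$ onward.

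### E.3 Oscillation in Both Directions

We claim that, for small $t$ and all $n\ge n_*$, the sequence $F_m$ rises above $1+c$ and falls below $1-c$ in $[n,\kappa n]$, for suitable constants $c$ and $\kappa$.

Otherwise there are $t_i\to0$, $\kappa_i\to\infty$ and windows $[n_i,\kappa_in_i]$ beyond the crossover on which $F_m\ge1-o(1)$ throughout, or $F_m\le1+o(1)$ throughout. Center the trajectories at $\log(n_i\sqrt{\kappa_i})$ and pass to a limit. We obtain a bounded solution of the loop for which $x_1-1$ never changes sign, while $|y|\ge r$ at arbitrarily large times.

Along this solution,

$$\frac{d}{d\tau}\sum_{j=1}^{k-1}\frac{x_j}{j}=x_1^k-x_1$$

has a constant sign and is therefore integrable. Since $x_1$ is Lipschitz and bounded away from zero, it tends to 1. The loop equations then give $x_{k-1}\to1,\dots,x_2\to1$, a contradiction.

Together with (11), the claim proves Result 3(b) for $n\ge n_*$. For $n\le n_*$, Eqs. (11) and (13) give

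$$R_q(n)=R_1(n)+O(1/n)+O\big(n^\sigma(n/n_*)^{\gamma-\sigma}\big).$$

With (12), this proves the upper bound for $n\le n_*$. It also gives both signs in the window $[n,e^{4\pi/\omega}n]$ when $n_0\le n\le\varepsilon n_*$, for a small constant $\varepsilon$. The remaining range $\varepsilon n_*<n<n_*$ is covered by enlarging $\kappa$. The case $q=1$ follows directly from (12).

### E.4 The Periodic Orbit

By (11) and the Arzelà–Ascoli theorem, $\log F_{\lceil n_*e^\tau\rceil}$ converges along a subsequence to a bounded Lipschitz function $G(\tau)$. The same function is the limit of $tR_q(\lceil n_*e^\tau\rceil)$. The translated trajectories converge to

$$x_j(\tau)=\frac1{\Gamma(j)}\int_0^\infty e^{G(\tau+\log u)}\,u^{j-1}e^{-u}\,du, \tag{26}$$

which solves the loop.

This solution has $|y|\ge r$ at times separated by bounded gaps. Its limit set cannot contain $\mathbf1$, since an orbit that comes arbitrarily close to an equilibrium stays near it for arbitrarily long. By [11], the limit set is a nonconstant periodic orbit.

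The translates $G(s+\cdot)$ form a precompact family. Eq. (26) maps each of their limit points as $s\to\infty$ to a solution on that periodic orbit. The map (26) commutes with translations, and it is injective by uniqueness of the Laplace transform. All the limit points are therefore translates of one nonconstant periodic function $\Phi$. This proves Result 3(c).
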